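# Ehrhart theory for spanning trees. Rational polytopes in any dimension and Schreier graphs of $S_n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an analogue of Ehrhart's theorem for spanning trees. Let $P$ be a rational convex polytope of any dimension $d$, and let $\tau_n$ count the spanning trees of the largest component of the nearest-neighbor graph on $nP\cap\mathbb Z^d$. Up to an error $O(n^{-\sigma})$, for every $\sigma<1/2$, the number $\log\tau_n$ is a sum of three terms. These are a quasi-polynomial in $n$ assembled from the vertex cones of $P$, a multiple of $\log n$, and a constant given by the zeta-regularized determinant of the Neumann Laplacian on $P$.

The same holds for unions of lattice cubes with connected Lipschitz interior. It also holds for Schreier graphs of $S_n$ with a fixed number $d$ of particles and inverse-closed local generators that generate $A_n$ or $S_n$. For neighbor transpositions we use the Bethe ansatz to continue the expansion to all orders. This settles the $1/n$ expansion conjecture for spanning trees from *CayleyPy-4*: it is false for every $d\ge2$, and it becomes true once a single explicit logarithm is subtracted.

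## 1. Introduction

Ehrhart's theorem says that the number of lattice points in the dilate $nP$ of a rational polytope is a quasi-polynomial in $n$. Kirchhoff's theorem says that the number of spanning trees of a graph is a Laplacian determinant. We show that the first theorem governs the asymptotics of the second, in every dimension.

Both themes appear in the paper of Chervov et al. [C+26]. There, Ehrhart quasi-polynomials are proposed as a description of diameters. Separately, the spanning trees of Schreier graphs of $S_n$ are conjectured to have a $1/n$ expansion led by a Mahler measure. The vertices of these Schreier graphs are lattice points of a dilated polytope, which suggests applying Ehrhart theory to the second question.

**Brief outline of the main ideas.** **(1)** Closed walks of bounded length are counted by Ehrhart quasi-polynomials. By finite propagation speed, the heat trace stays nearly quasi-polynomial in $n$ up to time $n^{2-\epsilon}$. **(2)** At times close to $n^2$, the heat trace is near that of the polytope. **(3)** The two ranges overlap. Polynomial interpolation in $n$ on the overlap gives the long-time behavior of every Ehrhart coefficient, so no heat kernel on a cone has to be analyzed. **(4)** For neighbor transpositions, the Bethe ansatz deforms an action of an affine Weyl group. A vanishing cohomology group then produces eigenfunctions to all orders in $1/n$.

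### 1.1. Main theorem: spanning trees of dilated polytopes

Write $\tau(G)$ for the number of spanning trees of $G$. Let $\Delta_P$ be the Neumann Laplacian on $P$, with eigenvalues $0=\lambda_0<\lambda_1\le\cdots$. Put
$$\zeta_P(z)=\sum_{j\ge1}\lambda_j^{-z},\qquad \det\Delta_P=e^{-\zeta_P'(0)},$$
where $\zeta_P$ is continued meromorphically. Let $\mathrm m$ denote the logarithmic Mahler measure, and let $\mathrm m_d=\mathrm m\big(2d-\sum_a(z_a+z_a^{-1})\big)$.

**Theorem 1.** *Let $P\subset\mathbb R^d$ be a $d$-dimensional convex polytope whose vertices have common denominator $q$. Let $G(nP)$ be the largest component of the nearest-neighbor graph on $nP\cap\mathbb Z^d$. Then for every $\sigma<1/2$,*
$$\log\tau(G(nP))=E(n)-\big(d+2\zeta_P(0)\big)\log n+\log\frac{\det\Delta_P}{\operatorname{vol}P}+O(n^{-\sigma}).\tag{1}$$
*Here $E$ is a quasi-polynomial of degree at most $d$ and period dividing $q$. Its coefficient of $n^d$ is $\mathrm m_d\operatorname{vol}P$. Its constant coefficient is a sum over the vertices of $nP$, and each summand depends only on the tangent cone modulo lattice translations.*

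*The same holds, with $q=1$, if $P$ is a finite union of unit lattice cubes whose interior is a connected Lipschitz domain.*

Since the constant coefficient of $E$ is local, the global shape enters the constant term of (1) only through $\det\Delta_P/\operatorname{vol}P$. The local terms can be cancelled altogether.

**Corollary 2.** *Let $P,Q$ be $d$-dimensional convex lattice polytopes with the same normal fan. Put $P_i=P+iQ$ and $\nu_i=(-1)^i\binom{d+1}{i}$. Then*
$$\lim_{n\to\infty}\ \prod_{i=0}^{d+1}\tau(G(nP_i))^{\nu_i}=\prod_{i=0}^{d+1}\Big(\frac{\det\Delta_{P_i}}{\operatorname{vol}P_i}\Big)^{\nu_i}.$$

Expansions of type (1) for planar rectilinear polygons go back to Kenyon [Ke00]. In dimension $d\ge3$ they were known, to our knowledge, only for boxes and tori, whose spectra are explicit (see Section 9.2).

### 1.2. Schreier graphs of $S_n$: Mahler measure, one logarithm, $1/n$ expansion

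Fix positive integers $d_1,\dots,d_l$ with sum $d$. A point of $S_n/(S_{d_1}\times\dots\times S_{d_l}\times S_{n-d})$ is a configuration of $d$ particles on $\{1,\dots,n\}$, with $d_i$ particles of color $i$.

Let $\Sigma\subset S_w$ be inverse-closed, and apply its elements in every window of $w$ consecutive sites. We call these moves *local generators* if, for some $n_1\ge\max(w,3)$, they generate a group containing $A_{n_1}$ on $n_1$ sites. Examples are the neighbor transpositions, and the consecutive $k$-cycles with their inverses. Let $\Gamma_n$ be the Schreier graph, with edges counted with multiplicity and loops removed. Put
$$P=\prod_{i=1}^l\{0\le y_1\le\dots\le y_{d_i}\le1\},\qquad D=\frac12\sum_{g\in\Sigma}\sum_{p=1}^w(g(p)-p)^2,$$
$$\kappa=2-d-\frac{2}{4^{d}}\prod_{i=1}^l\binom{2d_i}{d_i}.\tag{2}$$

**Theorem 3.** *For any local generators and every $\sigma<1/2$,*
$$\log\tau(\Gamma_n)=E(n)+\kappa\log n+\log\frac{\det(D\Delta_P)}{\operatorname{vol}P}+O(n^{-\sigma}),$$
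*where $E$ is a polynomial of degree at most $d$, given by the corner formula (3) below. In particular, the coefficient of $\log n$ does not depend on the generators.*

**Theorem 4.** *For neighbor transpositions there are real numbers $c_d,c_{d-1},\dots$, with $c_d=\mathrm m_d/\prod_i d_i!$, such that for every $M\ge0$,*
$$\log\tau(\Gamma_n)=\kappa\log n+\sum_{j=-M}^{d}c_jn^j+O(n^{-M-1}).$$

Conjecture 4 of [C+26, §5.10] predicts a pure expansion of $\log\tau(\Gamma_n)/|V(\Gamma_n)|$ in powers of $1/n$. By (2), $\kappa<0$ whenever $d\ge2$. The prediction is therefore right through order $n^{-(d-1)}$ and fails at the next term, which has order $n^{-d}\log n$. It holds to all orders for $\log\tau(\Gamma_n)-\kappa\log n$.

### 1.3. List of contributions

- **A general expansion.** Theorem 5 covers lattice graphs on Lipschitz polyhedra, with local defects along rational hyperplanes, under a connectivity condition. Theorems 1 and 3 are special cases.
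- **A Brion-type formula.** The whole quasi-polynomial $E$ is a sum of corner contributions.
- **All orders from the Bethe ansatz.** Theorem 4 needs no completeness assumption and no analysis of Bethe roots.

The dimension $d$ is fixed throughout. We do not treat a number of particles growing with $n$, or wrapped generators.

### 1.4. Organization of the paper

Section 2 gives examples. The general theorem is stated in Section 3 and proved in Sections 4–6. Section 7 applies it to polytopes and Schreier graphs, and Section 8 proves Theorem 4. The quoted results (B1)–(B3) and the related works are collected in the last section.

## 2. Simplest examples. The graphs $Gr(d,n)$

**Section outline.** We test (2) on $Gr(d,n)=S_n/(S_d\times S_{n-d})$ with neighbor transpositions. Here $P$ is a simplex.

**One particle.** The graph is a path, so $\tau=1$. Formula (2) gives $\kappa=0$.

**Two particles.** The graph is a quarter of the Aztec diamond. With $N=n-1$, the known product formulas [Kn97, Lo15] give
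$$\tau(Gr(2,n))^2=\frac{\tau(N\times N\text{ grid})}{2^{N-1}N}.$$
The asymptotics for the grid contain the power $N^{-1/2}$ [DD88]. Hence those for $Gr(2,n)$ contain $n^{-3/4}$, in agreement with (2).

**Three particles.** Here we know of no product formula. Theorem 4 gives
$$\log\tau(Gr(3,n))\sim\frac{\mathrm m_3}{6}n^3+c_2n^2+c_1n-\frac{13}{8}\log n+c_0+\frac{c_{-1}}n+\cdots.$$

## 3. Polyhedral families of graphs. The general theorem

**Section outline.** We isolate the three properties that the proof uses.

**Data.** Fix finitely many hyperplanes $\{u_i\cdot y=b_i\}$ with $u_i\in\mathbb Z^d\setminus\{0\}$ and $b_i\in\mathbb Z$. We call them *walls*. Let $P$ be the closure of a bounded connected Lipschitz domain whose boundary lies in the union of the walls. Walls may also cross the interior of $P$. Let $S=-S$ be a finite multiset of nonzero vectors generating $\mathbb Z^d$.

Put $\ell_i(x,n)=nb_i-u_i\cdot x$. Write $[\ell(x,n)]_k$ for the vector of these numbers, each clipped to the interval $[-k,k]$.

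**Definition.** Multigraphs $G_n$ with vertex sets $V_n\subset nP\cap\mathbb Z^d$ form a *polyhedral family* if there is an integer $R$ such that the following hold for all large $n$.

- **(A1) Local rule.** Edges have length at most $R$. Whether $x\in\mathbb Z^d$ is a vertex, and the number of edges from $x$ to $x+h$, depend only on $h$ and $[\ell(x,n)]_R$.
- **(A2) Bulk.** If $x\in nP\cap\mathbb Z^d$ and all $|\ell_i(x,n)|\ge R$, then $x$ is a vertex and its edges go to $x+h$, $h\in S$.
- **(A3) Connectivity.** Any two vertices $x,y$ are joined by a path of at most $R|x-y|$ edges.

By (A1) the degrees are bounded.

**Corners.** A *corner* is a point $v\in P$ such that $\{v\}$ is an intersection of walls. Let $q$ be a common denominator of the corners. As $n\to\infty$ in a residue class modulo $q$, the translated graphs $G_n-nv$ stabilize in every bounded region, by (A1). Their limit is the *corner graph* $C_{v,n}$. It depends only on $v$ and on $n$ modulo $q$.

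**Continuum operator.** Let $\Delta$ be the operator on $L^2(P)$ defined by the form
$$\mathcal E(u,u)=\frac12\sum_{h\in S}\int_P(\partial_hu)^2,\qquad u\in H^1(P).$$
Denote its eigenvalues by $\lambda_j$, its zeta function by $\zeta$, and its heat trace by $\theta(s)=\sum_je^{-s\lambda_j}$. For nearest-neighbor steps, $\Delta=\Delta_P$.

Fix once and for all a vector $\xi\in\mathbb R^d$ whose coordinates are linearly independent over $\mathbb Q$.

**Theorem 5.** *There are real functions $\varphi_0,\dots,\varphi_d$ of a corner graph with the following property. For every polyhedral family in $\mathbb R^d$ and every $\sigma<1/2$,*
$$\log\tau(G_n)=E(n)-(d+2\zeta(0))\log n+\log\frac{\det\Delta}{\operatorname{vol}P}+O(n^{-\sigma}),$$
$$E(n)=\sum_{v}\sum_{j=0}^d\varphi_j(C_{v,n})\,(n\,\xi\cdot v)^j.\tag{3}$$
*The coefficient of $n^d$ in $E$ is $\operatorname{vol}(P)\,\mathrm m(\Omega)$, where $\Omega=\sum_{h\in S}(1-z^h)$. The number $\zeta(0)$ is determined by the corner graphs.*

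As with local formulas for Ehrhart coefficients, the functions $\varphi_j$ are not unique.

From now on, $n$ runs through one residue class modulo $q$. We write $L_n$ for the Laplacian of $G_n$ and put $\Theta_n(t)=\operatorname{tr}e^{-tL_n}$. The positive constants $C,c$ do not depend on $n$. The notation $O(n^{-\infty})$ means $O(n^{-K})$ for every $K$.

## 4. Short times. Quasi-polynomiality of traces

**Section outline.** We apply Brion's theorem to closed walks, and then pass to the heat trace through Chebyshev polynomials.

**Lemma 6.** *There is $C$ such that for all $i\ge0$ and $n\ge C(i+1)$,*
$$\operatorname{tr}L_n^i=\sum_v\sum_{j=0}^d g_{ij}(C_{v,n})\,(n\,\xi\cdot v)^j,$$
*where the real numbers $g_{ij}$ depend only on $i$, $j$ and the corner graph.*

*Proof.* Let $f(x)=(L_n^i)_{xx}$ for $x\in V_n$, and let $f(x)=0$ otherwise. This entry involves only points within distance $Ri$ of $x$. By (A1), $f(x)=\Phi([\ell(x,n)]_k)$ for some positive integer $k=O(i+1)$ and some $\Phi$ independent of $n$. Set $\Phi=0$ on vectors that never occur. Then, on $\mathbb Z^d$,
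$$f=\sum_\beta\Phi(\beta)1_{K_\beta},\qquad K_\beta=\{x\in\mathbb R^d:[\ell(x,n)]_k=\beta\},$$
where $\beta$ runs over integer vectors. Each $K_\beta$ is a rational polyhedron containing no line.

For an intersection point $v$ of walls, define $K_{\beta,v}$ in the same way, but replace $[\ell_a(x,n)]_k$ by the constant $k\operatorname{sign}\ell_a(v,1)$ for each wall missing $v$.

A vertex of any of these polyhedra solves $d$ independent equations $\ell_a=O(k)$. Hence every vertex of $K_\beta$ lies in a ball of radius $O(k)$ about some point $nv$, and that ball contains all vertices of $K_{\beta,v}$. For $n\ge Ck$ the balls are disjoint, and $K_\beta=K_{\beta,v}$ inside the ball about $nv$. Brion's theorem (B1) now gives $\mathsf S(K_\beta)=\sum_v\mathsf S(K_{\beta,v})$. Summing over $\beta$,
$$\sum_xf(x)z^x=\sum_v\mathsf S(f_v).$$
Here $f_v$ is the diagonal of the $i$-th power of the Laplacian of $C_{v,n}+nv$ if $v\in P$, and $f_v=0$ otherwise.

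Substitute $z=e^{y\xi}$. The term of $v$ becomes $e^{yn\,\xi\cdot v}g(y)$, where $g$ depends only on $i$ and $C_{v,n}$ and has a pole of order at most $d$ at $y=0$. Taking the constant term in $y$ proves the lemma, with $g_{ij}=[y^{-j}]g/j!$. ∎

If a corner graph is invariant under a nonzero lattice translation $h$, then $(1-z^h)\mathsf S(f_v)=0$. Such a corner contributes nothing.

**Lemma 7.** *The series*
$$a_j(t)=\sum_{i\ge0}\frac{(-t)^i}{i!}\sum_vg_{ij}(C_{v,n})(\xi\cdot v)^j\tag{4}$$
*are entire. For every $\epsilon>0$, uniformly in $0\le t\le n^{2-\epsilon}$,*
$$\Theta_n(t)=\sum_{j=0}^da_j(t)n^j+O(t\,n^{-\infty}).\tag{5}$$

*Proof.* Choose $\Lambda$ with $0\le L_n\le2\Lambda$, and let $T_k$ be the Chebyshev polynomials. By Lemma 6, for $n\ge C(k+1)$ the trace of $T_k(1-L_n/\Lambda)$ equals a polynomial $\sum_jp_{kj}n^j$.

This trace is at most $|V_n|\le Cn^d$ in absolute value. Interpolating at $d+1$ values of $n$ whose size and spacing are comparable to $k+1$, we get $|p_{kj}|\le C(k+1)^{d-j}$.

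Let $X_t$ be the simple random walk on $\mathbb Z$ with jump rate $\Lambda$. The identity $\mathbb E\cos(X_t\vartheta)=e^{-\Lambda t(1-\cos\vartheta)}$ gives
$$e^{-tL_n}=\mathbb E\,T_{|X_t|}(1-L_n/\Lambda).$$
The function $\mathbb E\,p_{|X_t|,j}$ is entire in $t$, because $p_{kj}$ grows polynomially in $k$. Each of its Taylor coefficients involves only finitely many $k$, so its Taylor series is (4).

The error in (5) comes only from the event $|X_t|>cn$. For any integer $K>d$ it is at most
$$C\,\mathbb E\big[|X_t|^d;\ |X_t|>cn\big]\le C_Kn^{d-2K}\,\mathbb EX_t^{2K}\le C_Kn^{d-2K}(t+t^K).$$
This proves (5). ∎

**Remark.** If $f$ is analytic near $[0,2\Lambda]$, its Chebyshev coefficients decay exponentially. The same argument shows that $\operatorname{tr}f(L_n)$ is a quasi-polynomial up to $O(e^{-cn})$. This applies to $\log\det(L_n+\mu)$ for fixed $\mu>0$, a quantity also considered in [C+26].

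## 5. Large size limit. The spectrum of the polytope

**Section outline.** We show that the low eigenvalues converge at a polynomial rate, whatever the graph does near the walls.

Fix $0<\sigma<1/2$. Let $0=\lambda_{n,0}<\lambda_{n,1}\le\cdots$ be the eigenvalues of $n^2L_n$.

**Lemma 8.** *For all $j<|V_n|$,*
$$\big|(1+\lambda_{n,j})^{-1}-(1+\lambda_j)^{-1}\big|\le Cn^{-\sigma}.$$

*Proof.* Put $\eta=1/n$. For $f:V_n\to\mathbb R$, let $Jf$ equal $f(x)$ on the cube $\eta(x+[0,1)^d)$ and vanish outside these cubes. Normalize $\ell^2(V_n)$ so that $J$ is an isometry into $L^2(\mathbb R^d)$. Let $\mathcal E_n$ be the form of $n^2L_n$. By the min-max principle it suffices to prove
$$\big\|J(1+n^2L_n)^{-1}J^*-1_P(1+\Delta)^{-1}1_P\big\|\le C\eta^\sigma.\tag{6}$$

By a *strip* $\mathcal N$ we mean an $O(\eta)$-neighborhood of the walls. Apply Hölder's inequality and the embedding $H^\sigma(\mathbb R)\subset L^{2/(1-2\sigma)}(\mathbb R)$ in the direction normal to each wall. This gives
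$$\|\phi\|_{L^2(\mathcal N)}\le C\eta^\sigma\|\phi\|_{H^\sigma(\mathbb R^d)}.\tag{7}$$

**Step 1 (The continuum solution).** Let $\|g\|=1$ and $u=(1+\Delta)^{-1}(g|_P)$. By (B2), $u$ has an extension that is bounded in $H^{1+\sigma}(\mathbb R^d)$. Mollify it at scale $\eta$ and call the result $w$. Then
$$\|w-u\|_{H^1(P)}+\|w\|_{H^1(\mathcal N)}+\eta\|w\|_{H^2(\mathbb R^d)}\le C\eta^\sigma.\tag{8}$$

**Step 2 (Discrete test functions).** Suppose $\mathcal E_n(f,f)+\|f\|^2=1$. The set $P$ is a finite union of closed chambers of the wall arrangement. So by (A2), every point of $nP$ is within bounded distance of a vertex whose cube lies in $P$.

Extend $f$ to the lattice points near $nP$ by its value at a nearest vertex. Let $\tilde f$ be the resulting step function, and let $F$ be its mollification at scale $\eta$. By (A3), nearby values of $\tilde f$ are compared along paths of bounded length, and each edge is used a bounded number of times. Therefore
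$$\|F\|_{H^1(P)}+\|\nabla_h\tilde f\|_{L^2(P)}\le C,\qquad\|F-\tilde f\|_{L^2(P)}\le C\eta,\tag{9}$$
where $\nabla_h\phi=(\phi(\cdot+\eta h)-\phi)/\eta$ and $h\in S$.

Apply (7) to an $H^1$ extension of $F|_P$. It shows that $F$, and hence $\tilde f$, has norm $O(\eta^\sigma)$ on $\mathcal N\cap P$. The same comparison along paths bounds $Jf$ on $\mathcal N$. Thus
$$\|Jf-1_PF\|\le C\eta^\sigma.\tag{10}$$

**Step 3 (Comparison of the forms).** Choose a cutoff $0\le\chi\le1$ with $|\nabla\chi|\le C/\eta$. Let it vanish outside $P$ and on a sufficiently wide strip, and equal $1$ on $P$ outside a wider strip. Put $\gamma_h=\chi\,\partial_hw$. By (8), $\|\nabla\gamma_h\|\le C\eta^{\sigma-1}$. With $\approx$ meaning equality up to $O(\eta^\sigma)$,
$$2\mathcal E_n(J^*w,f)\approx\sum_h\int\chi\,\nabla_hw\,\nabla_h\tilde f\approx\sum_h\int\gamma_h\nabla_h\tilde f\approx\sum_h\int\gamma_h\nabla_hF\approx\sum_h\int\gamma_h\,\partial_hF\approx2\mathcal E(u,F).$$
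The five steps are justified as follows.

1. Outside a strip the two sides agree exactly, by (A2). Inside it, use Cauchy–Schwarz and (8).
2. Use $\|\nabla_hw-\partial_hw\|\le C\eta\|w\|_{H^2}$.
3. Move $\nabla_h$ onto $\gamma_h$ and use (9).
4. The function $\nabla_hF$ is an average of translates of $\partial_hF$ by $O(\eta)$. Move the translations onto $\gamma_h$.
5. Use (8) and (9).

By (8) and (10), also $\langle J^*(w-g),f\rangle\approx\int_P(u-g)F$. The equation for $u$ reads $\mathcal E(u,F)+\int_P(u-g)F=0$. Hence
$$\mathcal E_n(J^*w,f)+\langle J^*w-J^*g,f\rangle=O(\eta^\sigma).$$
Take $f$ proportional to $J^*w-(1+n^2L_n)^{-1}J^*g$. It follows that this difference has norm $O(\eta^\sigma)$. Finally, $\|JJ^*w-1_Pu\|=O(\eta^\sigma)$ by (8) and the Poincaré inequality on cubes. This proves (6). ∎

**Definition.** The family has an *expansion of order* $\omega>0$ if there are $\delta>0$ and $C^1$ functions $\theta_m$, indexed by the integers $0\le m<\omega$ and with $\theta_0=\theta$, such that
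$$|\theta_m(s)-1_{m=0}|+|\theta_m'(s)|\le Cs^{-C}e^{-cs}\qquad(s>0),$$
$$\Big|\Theta_n(n^2s)-\sum_{m<\omega}n^{-m}\theta_m(s)\Big|\le Cn^{-\omega}s^{-C}e^{-cs}\qquad(s\ge n^{-\delta}).\tag{11}$$

**Lemma 9.** *Every polyhedral family has an expansion of order $\sigma$.*

*Proof.* Only $m=0$ occurs. The bound on $\theta$ follows from $\lambda_j\ge cj^{2/d}$, which is part of (B2). Take $\delta=\sigma/4$.

If $\lambda_j>n^{\sigma/2}$, then $\lambda_{n,j}\ge n^{\sigma/2}/2$ by Lemma 8. These indices contribute $O(n^{-\infty})e^{-s}$ to either trace. If $0<\lambda_j\le n^{\sigma/2}$, Lemma 8 gives
$$|e^{-s\lambda_{n,j}}-e^{-s\lambda_j}|\le Cn^{-\sigma}s(1+\lambda_j)^2e^{-s\lambda_j/2}.$$
The terms with $j=0$ agree. Summing over $j$ gives (11). ∎

## 6. Matching the two regimes. Proof of the general theorem

**Section outline.** We compare (5) with (11) and integrate.

Let $\mathcal X$ be the space of real entire functions $a$ such that $a(t)=a(\infty)+O(t^{-c})$ as $t\to+\infty$, for some $c>0$. On $\mathcal X$ define the linear functional
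$$I(a)=\int_0^\infty\big(a(0)e^{-t}-a(t)+a(\infty)(1-e^{-t})\big)\frac{dt}t.$$
Write $\det'L_n$ for the product of the nonzero eigenvalues of $L_n$.

**Proposition 10.** *Suppose a polyhedral family has an expansion of order $\omega$. Then the functions*
$$\zeta_m(z)=\frac1{\Gamma(z)}\int_0^\infty(\theta_m(s)-1_{m=0})s^{z-1}ds$$
*continue meromorphically and are regular at $0$. Each $a_j$ lies in $\mathcal X$, with $a_0(\infty)=\zeta(0)+1$ and $a_j(\infty)=0$ for $j\ge1$. For every $\omega'<\omega$,*
$$\log\det{}'L_n=\sum_{j=0}^dI(a_j)n^j-2\zeta(0)\log n-\sum_{m<\omega}\zeta_m'(0)n^{-m}+O(n^{-\omega'}).$$

*Proof.* Let $\epsilon>0$ be small. Implied constants may depend on $\epsilon$, but the constants $C$ in exponents do not.

Put $r=n/\sqrt t$ and $\phi_m(r)=r^{-m}\theta_m(r^{-2})$. For large $t$ and $r\in[t^\epsilon,4t^\epsilon]$, both (5) and (11) apply. Thus
$$\sum_{j=0}^da_j(t)t^{j/2}\,r^j=\sum_{m<\omega}t^{-m/2}\phi_m(r)+O(t^{-\omega/2+C\epsilon}).\tag{12}$$
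For fixed $t$, the variable $r$ runs through a grid of mesh $qt^{-1/2}$.

**Step 1 (Each $\phi_m$ is nearly a polynomial).** We show by induction on $m$ that there are numbers $\alpha_{mj}$ with
$$\phi_m(r)=\sum_{j=0}^d\alpha_{mj}r^j+O(r^{-\infty})\qquad(r\to\infty).\tag{13}$$

In (12), replace the earlier functions $\phi_{m'}$ by their polynomials and multiply by $t^{m/2}$. On the grid, $\phi_m$ then agrees with a polynomial of degree at most $d$ up to $O(t^{-\mu+C\epsilon})$, where $\mu=\frac12\min(1,\omega-m)$. Both $\phi_m$ and this polynomial have Lipschitz constant $O(t^{C\epsilon})$ on the interval. So the agreement extends from the grid to the whole interval.

Put $\rho=t^\epsilon$. Since $\epsilon$ is arbitrary, for every $K>0$ and all large $\rho$ there is a polynomial of degree at most $d$ within $O(\rho^{-K})$ of $\phi_m$ on $[\rho,4\rho]$. Compare the polynomials for $\rho$ and $2\rho$ on $[2\rho,4\rho]$. Their $j$-th coefficients differ by $O(\rho^{-K-j})$. Along $\rho=2^i$ they therefore converge to a polynomial that differs from $\phi_m$ by $O(r^{-K})$. The limit does not depend on $K$, and (13) follows.

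**Step 2 (Long-time behavior of the Ehrhart coefficients).** Insert (13) into (12) and interpolate at $d+1$ well-spaced grid points. This gives
$$a_j(t)=\sum_{m<\omega}\alpha_{mj}t^{-(m+j)/2}+O(t^{-(\omega+j)/2+C\epsilon})\qquad(t\to\infty).\tag{14}$$
Also, (13) says that
$$\theta_m(s)=\sum_{j=0}^d\alpha_{mj}s^{-(m+j)/2}+O(s^\infty)\qquad(s\to0).\tag{15}$$
These formulas prove the claims about $a_j$ and $\zeta_m$. In particular $\zeta=\zeta_0$ satisfies $\zeta(0)=\alpha-1$, where $\alpha=\alpha_{00}=a_0(\infty)$.

**Step 3 (Integration).** Frullani's formula gives
$$\log\det{}'L_n=\int_0^\infty\big((|V_n|-1)e^{-t}-\Theta_n(t)+1\big)\frac{dt}t.$$
Split the integral at $T=n^2s_0$, where $s_0=n^{-\epsilon}$. Let $\gamma$ be Euler's constant, and put
$$B=\sum_{(m,j)\ne(0,0)}\frac{2\alpha_{mj}}{m+j}\,n^{-m}s_0^{-(m+j)/2}.$$

On $[0,T]$ use (5) and $|V_n|=\sum_ja_j(0)n^j$. Complete each integral to $I(a_j)$, evaluating its tail by (14). The result is
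$$\int_0^T=\sum_jI(a_j)n^j+(1-\alpha)(\log T+\gamma)+B+O(n^{-\omega+C\epsilon}).$$

On $[T,\infty)$ use (11). Complete each integral to $\zeta_m'(0)$, evaluating the part over $(0,s_0)$ by (15). The result is
$$\int_T^\infty=-\sum_m\zeta_m'(0)n^{-m}-(1-\alpha)(\log s_0+\gamma)-B+O(n^{-\omega+C\epsilon}).$$
Add the two formulas and use $\log T-\log s_0=2\log n$. ∎

*Proof of Theorem 5.* By Kirchhoff's theorem, $\tau(G_n)=\det'L_n/|V_n|$. By (A2), $|V_n|=n^d\operatorname{vol}P+O(n^{d-1})$. Apply Lemma 9 with an exponent between $\sigma$ and $1/2$, and then Proposition 10. This gives the expansion with $E(n)=\sum_jI(a_j)n^j$.

By (A2), the coefficient of $n^d$ in $\operatorname{tr}L_n^i$ is $\operatorname{vol}(P)\int_{\mathbb T^d}\Omega^i$. Thus $a_d(t)=\operatorname{vol}(P)\int_{\mathbb T^d}e^{-t\Omega}$, and Frullani's formula gives $I(a_d)=\operatorname{vol}(P)\,\mathrm m(\Omega)$.

To obtain (3), regard $\mathcal X$ as a subspace of $\mathbb R[[t]]$. Fix one linear extension of $I$ to all of $\mathbb R[[t]]$, and define
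$$\varphi_j(C)=I\Big(\sum_{i\ge0}\frac{(-t)^i}{i!}g_{ij}(C)\Big).$$
Then (4) gives (3). Formula (4) also shows that $a_0$, and hence $\zeta(0)$, is determined by the corner graphs. ∎

## 7. Case studies

### 7.1. Convex and rectilinear polytopes

Near a sharp edge, the graph on $nP\cap\mathbb Z^d$ can be disconnected. The main point is that membership in the largest component is still a local property.

*Proof of Theorem 1.* Let $P$ be convex. Take the $N$ facet hyperplanes as walls, oriented so that $nP=\{\ell\ge0\}$. The corners are then the vertices of $P$.

Call a lattice point *deep* if all $\ell_i\ge K$. Choose $K$ so large that any two deep points $x,y$ are joined in $nP$ by a lattice path of length $O(|x-y|)$ following the segment $[x,y]$. All but $O(n^{d-1})$ lattice points of $nP$ are deep. So for large $n$, the deep points lie in the largest component.

A step $h$ changes $\ell$ by the fixed vector $(-u_i\cdot h)_i$. Let $U\subset\mathbb Z_{\ge0}^N$ consist of the vectors from which such moves reach a vector with all entries at least $K$, without leaving $\mathbb Z_{\ge0}^N$. Then $x$ lies in the largest component exactly when $\ell(x,n)\in U$.

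A sequence of moves that works for one vector works for every larger vector. By Dickson's lemma, $U$ has finitely many minimal elements. Hence membership in $U$ depends only on a bounded truncation of $\ell$, and every vertex reaches a deep point in a bounded number of steps. This proves (A1)–(A3).

The corner graph at $v$ is the component of the deep points in the lattice graph of the tangent cone. It depends only on that cone modulo lattice translations. Theorem 5 now gives the result.

For a union of cubes, take integer coordinate hyperplanes as walls. Then $q=1$, and (A1) and (A2) are immediate. Since $P$ is Lipschitz, any $x,y\in nP$ are joined in $nP$ by a curve of length $O(|x-y|)$. The edges of the unit cubes of $nP$ along this curve give (A3). Corners whose tangent cone is invariant under a line of translations contribute nothing, as noted after Lemma 6. ∎

*Proof of Corollary 2.* The polytopes $P+iQ$ have the same corner graphs, and their vertices are affine functions of $i$. By Theorem 5, $\zeta(0)$ does not depend on $i$, and $E(n)$ is a polynomial of degree at most $d$ in $i$. The $(d+1)$-th difference in $i$ removes both terms. ∎

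### 7.2. Schreier graphs with local generators

*Proof of Theorem 3.* List the particle positions color by color, in increasing order within each color. This embeds the vertex set in $nP\cap\mathbb Z^d$. Take the walls $y_a=0$, $y_a=1$ and $y_a=y_b$. All corners are integral, so $q=1$.

The available moves are determined by the truncated distances between the particles and to the two ends. This is (A1). Condition (A2) holds with the steps $(g(p)-p)e_a$, for $g\in\Sigma$ and $g(p)\ne p$. These steps generate $\mathbb Z^d$ because $A_{n_1}$ is transitive. They give $\Delta=D\Delta_P$.

We check (A3). The permutation taking $x$ to $y$ and preserving the order of the empty sites has at most $|x-y|_1+2d^2$ inversions. So it suffices to realize one neighbor transposition in a bounded number of moves. Enclose it in an interval of $d+2$ sites, which contains two empty sites. Swapping those first does not change the configuration, and it turns the transposition into an even permutation of the interval. This is a bounded product of consecutive $3$-cycles. Each such $3$-cycle is a bounded word in the generators, supported on $n_1$ consecutive sites.

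Theorem 5 applies, and it remains to compute $\zeta(0)$. By reflection, the Neumann eigenfunctions on $P$ are products of cosines, symmetrized within each color. Therefore
$$\theta(s)=\prod_{i=1}^l[z^{d_i}]\exp\sum_{p\ge1}\frac{z^p}p\vartheta(ps),\qquad\vartheta(s)=\sum_{k\ge0}e^{-D\pi^2k^2s}=\frac1{2\sqrt{\pi Ds}}+\frac12+O(s^\infty).$$
The constant term of $\theta$ is obtained by replacing $\vartheta$ with $1/2$:
$$\zeta(0)+1=\prod_i[z^{d_i}](1-z)^{-1/2}=4^{-d}\prod_i\binom{2d_i}{d_i}.$$
Thus $-d-2\zeta(0)=\kappa$. ∎

## 8. Bethe ansatz and the $1/n$ expansion

**Section outline.** For neighbor transpositions, $L_n$ is an open XXX Hamiltonian. We show that the family has expansions of every order, which gives Theorem 4.

**Contact terms.** We now order all the particles, $x_1<\dots<x_d$, and record their colors as a word. Let $W$ be the space of complex functions on the color words, and let $\mathsf c_i$ exchange the $i$-th and $(i+1)$-th letters. A function on $\Gamma_n$ is a $W$-valued function of $x$.

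Put $\eta=1/n$ and $y_a=\eta(x_a-\frac12)$. For $\psi:\mathbb R^d\to W$ let
$$\Delta_\eta\psi(y)=\eta^{-2}\sum_a\big(2\psi(y)-\psi(y+\eta e_a)-\psi(y-\eta e_a)\big).$$
At a configuration $y$, the difference $\eta^2(n^2L_n\psi-\Delta_\eta\psi)$ is the sum of the applicable terms in the list
$$\begin{aligned}
&\psi(y-\eta e_1)-\psi(y)&&\text{if }x_1=1,\\
&\psi(y+\eta e_d)-\psi(y)&&\text{if }x_d=n,\\
&\psi(y+\eta e_i)+\psi(y-\eta e_{i+1})-(1+\mathsf c_i)\psi(y)&&\text{if }x_{i+1}=x_i+1.
\end{aligned}\tag{16}$$

**Deformed reflections.** Let $r_0$ send $y_1$ to $-y_1$, let $r_d$ send $y_d$ to $2-y_d$, and let $r_i$ exchange $y_i$ and $y_{i+1}$ for $0<i<d$. These are Coxeter generators of the affine Weyl group $\mathcal W=B_d\ltimes(2\mathbb Z)^d$.

Treat $\eta$ as a formal variable. Write $\mathsf p_k(y)=e^{\mathrm ik\cdot y}$, and put
$$z_a=e^{\mathrm i\eta k_a},\qquad v_a=\frac12\cdot\frac{1+z_a}{1-z_a}.$$
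Set $\hat r_0=r_0$, $\hat r_d=r_d$ and $\mathsf c_0=\mathsf c_d=1$. For $0<i<d$ set
$$\hat r_i\,\mathsf p_k=\mathsf p_{r_ik}+\beta_i(k)\,(\mathsf p_k-\mathsf p_{r_ik}),\qquad\beta_i=\frac{(1-z_i)(1-z_{i+1})}{z_{i+1}-z_i}=\frac1{v_{i+1}-v_i}.$$

This defines an operator on $C^\infty(\mathbb R^d)[[\eta]]$. Indeed, $\beta_i=\eta\,b/(k_{i+1}-k_i)$, where $b$ is a power series in $\eta$ whose coefficients are symmetric polynomials in $k_i,k_{i+1}$. Hence
$$\hat r_i=r_i+\eta\,b(-\mathrm i\partial)\,\mathcal I_i,\qquad\mathcal I_i\psi(y)=\mathrm i\int_0^{y_{i+1}-y_i}\psi(y+te_i-te_{i+1})\,dt.$$
Each coefficient of $\hat r_i$ is continuous on $C^\infty(\mathbb R^d)$. Identities may therefore be checked on plane waves with generic $k$.

**Lemma 11.** *The operators $\hat r_i\otimes\mathsf c_i$ define a representation $\varrho_\eta$ of $\mathcal W$ that commutes with $\Delta_\eta$. If $\psi$ is invariant, the contact terms (16) vanish as formal series in $\eta$.*

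*Proof.* On the $k$-dependence of $\mathsf p_k$, the operator $\hat r_i$ with $0<i<d$ acts as $r_i+(v_{i+1}-v_i)^{-1}(1-r_i)$. Passing from $y$ to $k$ reverses products, which preserves the Coxeter relations. So (B3) gives the relations among $\hat r_1,\dots,\hat r_{d-1}$.

The reflection $r_0$ changes the sign of $v_1$. Thus $r_0\hat r_1r_0$ acts as $r'+(v_2+v_1)^{-1}(1-r')$, where $r'=r_0r_1r_0$. This commutes with $\hat r_1$, because $r_1$ and $r'$ commute, $r_1$ fixes $v_2+v_1$, and $r'$ fixes $v_2-v_1$. Hence $(\hat r_0\hat r_1)^4=1$ when $d\ge2$.

The same argument applies at the other end after translating by $(1,\dots,1)$, which commutes with $\hat r_1,\dots,\hat r_{d-1}$. Non-adjacent generators involve disjoint variables and commute. The $\mathsf c_i$ satisfy the same relations, so $\varrho_\eta$ is a representation. It commutes with $\Delta_\eta$, whose symbol is symmetric and even in each $k_a$.

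Suppose $\psi$ is invariant. It is even about $y_1=0$ and about $y_d=1$, so the first two terms in (16) vanish. When $y_{i+1}=y_i+\eta$, we have
$$\big((1+\hat r_i)\psi\big)(y)=\psi(y+\eta e_i)+\psi(y-\eta e_{i+1}).$$
On a plane wave, this is the identity $z_i+z_{i+1}+\beta_i(z_{i+1}-z_i)=1+z_iz_{i+1}$. Since $\hat r_i\psi=\mathsf c_i\psi$, the third term vanishes too. ∎

**Exponential polynomials.** Let $\mathcal M_\lambda$ be the span of the functions $y^\alpha\mathsf p_k\otimes w$ with $w\in W$, $k\in\pi\mathbb Z^d$ and $|k|^2=\lambda$. Let $\mathcal H_\lambda\subset\mathcal M_\lambda$ be the space of $\varrho_0$-invariants. Translation invariance forces the polynomial factors to be constant. So $\mathcal H_\lambda$ consists of $S_d$-equivariant cosine sums, and by Frobenius reciprocity its dimension is the multiplicity of $\lambda$ for $\Delta_P$.

Consider a family of linear maps into $\mathcal M_\lambda$, defined on $\mathcal M_\lambda$ or on $\mathcal H_\lambda$. Call it *tempered* if the following holds for each $p$. On inputs of polynomial degree at most $p$, the output degree is bounded independently of $\lambda$, and the $\ell^1$ norm of the coefficients grows by a factor at most $C_p(1+\lambda)^{C_p}$.

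Sums and products of tempered maps are tempered. The coefficients of $\hat r_i$ and $\Delta_\eta$ are tempered. For $\mathcal I_i$ this uses the fact that $k_{i+1}-k_i$ is either zero or at least $\pi$ in absolute value.

**Lemma 12.** *There are tempered maps $U_m:\mathcal H_\lambda\to\mathcal M_\lambda$ and $A_m:\mathcal H_\lambda\to\mathcal H_\lambda$, with $U_0$ the inclusion and $A_0=\lambda$, such that $U=\sum\eta^mU_m$ takes values in the $\varrho_\eta$-invariants and*
$$\Delta_\eta U=UA,\qquad A=\sum\eta^mA_m.$$

*Proof.* Suppose $\psi=\sum_{m<M}\eta^mU_m\psi_0$ is invariant modulo $\eta^M$. Write
$$\varrho_\eta(g)\psi-\psi\equiv\eta^M\mathsf z(g)\pmod{\eta^{M+1}}.$$
Then $\mathsf z$ is a cocycle: $\mathsf z(gg')=\mathsf z(g)+\varrho_0(g)\mathsf z(g')$. If $\mathsf z(g)=\phi-\varrho_0(g)\phi$ for some $\phi$, then $\psi+\eta^M\phi$ is invariant modulo $\eta^{M+1}$. We construct $\phi$.

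The translation $t_a$ by $2e_a$ acts only on the polynomial factors. Indefinite summation in $y_a$ gives a right inverse $\Sigma_a$ of $1-t_a$ that commutes with the other translations. Subtract the coboundary of $\Sigma_1\mathsf z(t_1)$, so that $\mathsf z(t_1)=0$. The cocycle identity now makes $\mathsf z(t_2)$ invariant under $t_1$. Subtracting the coboundary of $\Sigma_2\mathsf z(t_2)$ therefore gives $\mathsf z(t_2)=0$ and keeps $\mathsf z(t_1)=0$.

After $d$ such steps, $\mathsf z$ vanishes on translations. It then takes translation-invariant values and factors through the finite group $B_d$. So it is the coboundary of its average over $B_d$. Every operation used is linear and tempered, and this defines $U_M$.

The leading coefficient of an invariant series lies in $\mathcal H_\lambda$. Subtract its image under $U$, divide by $\eta$, and repeat. Applied to the invariant series $\Delta_\eta U\psi_0$, this procedure produces the tempered maps $A_m$. ∎

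*Proof of Theorem 4.* Fix an integer $M\ge1$. Constants may now depend on $M$. Truncate $U$ modulo $\eta^{M+2}$ and $A$ modulo $\eta^M$, set $\eta=1/n$, and restrict to configurations. This gives maps $U^{(n)}:\mathcal H_\lambda\to\ell^2(V_n)$ and $A^{(n)}$.

Give $\mathcal H_\lambda$ the $L^2$ norm on $\{0<y_1<\dots<y_d<1\}$. It is equivalent to the coefficient norm up to a factor $C(1+\lambda)^C$. By (16), Lemmas 11 and 12, and Taylor's theorem,
$$\|n^2L_nU^{(n)}-U^{(n)}A^{(n)}\|\le C\eta^M(1+\lambda)^C.\tag{17}$$
Comparing Riemann sums with integrals gives $\|U^{(n)*}U^{(n)}-1\|\le C\eta(1+\lambda)^C$.

Let $\lambda$ be an eigenvalue of $\Delta_P$ with $0<\lambda\le n^{2\delta}$, where $\delta>0$ is small enough in terms of $M$. Let $\Pi$ be the spectral projection of $n^2L_n$ for the interval $(\lambda-1,\lambda+1)$. The spectrum of $\Delta_P$ lies in $\pi^2\mathbb Z$, so Lemma 8 shows that $\Pi$ has rank $\dim\mathcal H_\lambda$.

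By (17), $\|(n^2L_n-\lambda)U^{(n)}\|=o(1)$, and hence $\|(1-\Pi)U^{(n)}\|=o(1)$. Therefore $Y=\Pi U^{(n)}$ is an isomorphism onto the range of $\Pi$, with $\|Y^{-1}\|\le2$. Applying $Y^{-1}\Pi$ to (17) gives
$$Y^{-1}n^2L_nY-\lambda=\sum_{0<m<M}\eta^mA_m+O\big(\eta^M(1+\lambda)^C\big),$$
and this operator has norm at most $1$.

Expanding the exponential, the eigenvalues near $\lambda$ contribute to $\Theta_n(n^2s)$ the amount
$$e^{-s\lambda}\sum_{m<M}\eta^mc_{\lambda,m}(s)+O\big(\eta^M(1+\lambda)^C(1+s)^Me^{-s(\lambda-1)}\big).$$
Here $c_{\lambda,m}(s)=[\eta^m]\operatorname{tr}e^{-s(A-\lambda)}$ is a polynomial of degree at most $m$, with coefficients $O((1+\lambda)^C)$.

The zero eigenvalue contributes exactly $1$. For $s\ge n^{-\delta}$ the remaining eigenvalues contribute $O(n^{-\infty})e^{-s}$, as in Lemma 9. Thus the family has an expansion of order $M$, with
$$\theta_m(s)=1_{m=0}+\sum_{\lambda>0}e^{-s\lambda}c_{\lambda,m}(s).$$

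Since $M$ is arbitrary, Proposition 10 expands $\log\det'L_n+2\zeta(0)\log n$ in integer powers of $n$ to all orders. Finally, $|V_n|=n(n-1)\cdots(n-d+1)/\prod_id_i!$, so $\log|V_n|-d\log n$ is a power series in $1/n$. Kirchhoff's theorem gives the stated expansion. The values of $\kappa$ and $c_d$ come from Theorems 3 and 5. ∎

## 9. Reminder. Background and related works

### 9.1. Results used in the proofs

**(B1) Brion's theorem** [Br88, BaP99]. Let $f$ be the restriction to $\mathbb Z^d$ of a linear combination of indicator functions of rational polyhedra. There are Laurent polynomials $A\ne0$ and $B$ with $A\sum_xf(x)z^x=B$. The rational function $\mathsf S(f)=B/A$ is well defined and linear in $f$. It is a sum of fractions whose denominators have at most $d$ factors $1-z^h$, with $h\in\mathbb Z^d\setminus\{0\}$. For a polyhedron $K$ containing no line, $\mathsf S(K)=\mathsf S(1_K)$ is the sum of $\mathsf S$ over the tangent cones at the vertices of $K$.

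**(B2) Lipschitz domains.** On a bounded Lipschitz domain, the Neumann resolvent $(1+\Delta)^{-1}$ of a symmetric constant-coefficient elliptic operator is bounded from $L^2$ to $H^{1+\sigma}$ for every $\sigma<1/2$ [Sa98]. Such a domain has bounded extension operators for $H^1$ and $H^{1+\sigma}$, and its Neumann eigenvalues satisfy $\lambda_j\ge cj^{2/d}$.

**(B3) Divided differences** [Gu82, HO97]. Let $r_i$ exchange the variables $v_i$ and $v_{i+1}$. The elements $r_i+(v_{i+1}-v_i)^{-1}(1-r_i)$ of $\mathbb C(v_1,\dots,v_d)\rtimes S_d$ satisfy the Coxeter relations of $S_d$.

### 9.2. Related works

**Leading order.** The volume term is due to Burton and Pemantle [BP93] and, for general local limits, to Lyons [Ly05]. Its relation to Mahler measures is discussed in [SW16]. For Schreier graphs, the route to this term through Lyons's theorem is outlined in [C+26].

**Dimension two.** Duplantier and David [DD88] treated rectangles, and Cardy and Peschel [CP88] predicted logarithmic corner terms from conformal field theory. Kenyon [Ke00] obtained the expansion through the constant term for simply connected rectilinear polygons. Finski [Fi22] and Izyurov and Khristoforov [IK22] related the constant to the zeta-regularized determinant, on surfaces glued from squares or equilateral triangles. Greenblatt [Gr23] treated polygons with Dirichlet conditions.

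**Higher dimensions.** Tori were treated by Chinta, Jorgenson and Karlsson [CJK10], and boxes by Louis [Lo15]. The latter paper also gives asymptotics for the quarter Aztec diamond, so the leading terms for $Gr(2,n)$ are not new. The continuum expansion (15) with $m=0$ belongs to the spectral theory of piecewise flat spaces [Ch83].

**Methods.** Splitting a heat integral into lattice and continuum ranges is the approach of [CJK10, IK22]. The new step here is to replace heat kernel estimates on model cones by Lemma 6 and interpolation in $n$. The Chebyshev representation in Lemma 7 is a continuous-time form of Carne's formula [Ca85]. Lemma 8 follows the usual consistency and stability argument of numerical analysis. The operators $\hat r_i$ are adapted from the integral-reflection operators for the delta Bose gas [Gu82, HO97], whose affine version appears in [EOS06].
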